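# Inference on the Minimum Mean-Variance Spanning Set with Many Assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum spanning set (MSS) is the smallest group of assets that reproduces the mean-variance frontier of a universe of $d$ assets. Liao, Wang and Zhou (2025) estimate it with exact asymptotic error control when $d$ is fixed. We obtain the same guarantees from $T$ observations whenever $d(\log T)^9=o(T)$. Returns may be strongly mixing with only slightly more than four moments, and no sparsity, eigenvalue bound or model for the conditional mean is imposed. The dimension range is optimal up to logarithmic factors, and the required signal strength is optimal up to a bounded additive term. By contrast, thresholding least squares $t$-ratios can fail once $d$ exceeds $(T\log T)^{1/2}$ in order. Under additional covariance conditions and a logarithmically stronger signal, a screening step extends the recovery results to $d$ far larger than $T$.

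**Keywords**: Mean-variance efficiency, Set inference, Spanning test, Stochastic approximation, Strong mixing.
**JEL Codes**: C12, C22, C55.

## 1 Introduction

Spanning tests ask whether a group of assets improves the frontier generated by a given benchmark (Huberman and Kandel, 1987; Kan and Zhou, 2012). Liao, Wang and Zhou (2025, henceforth LWZ) remove the need for a benchmark by estimating the MSS itself. They regress each return on all the others and apply a bootstrap step-down test at level $p$. Their main theorem states that the estimator contains the MSS with probability approaching one (wpa1), and equals it with limiting probability $1-p$. The number of assets is fixed in that theorem. LWZ leave open both the case of growing $d$ and the case $d>T$.

This paper treats both cases. Theorem 1, our main result, gives the conclusions of LWZ whenever $d(\log T)^9=o(T)$. It also bounds the probability of selecting any redundant asset, however weak the relevant assets are. For fixed $d$, its assumptions and its signal condition follow from those of LWZ. Theorem 2 allows $d$ to exceed $T$. Theorem 3 shows that the signal condition and the dimension range in Theorem 1 are essentially unimprovable, and that a new statistic is needed.

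Three difficulties must be overcome. First, the regressions that identify the MSS are only linear projections, so least squares has a bias of order $d/T$. We replace it by an averaged stochastic recursion whose bias is smaller than every power of $1/T$. Second, with few moments, the maximum of $2d$ sample averages need not behave like a Gaussian maximum. We therefore run the recursion on separate time segments and winsorize across segments. Third, strong mixing does not in general permit a coupling of long data blocks with independent ones. We couple only the $O(d)$ numbers that each segment produces, which requires discarding only a vanishing fraction of the sample.

Our work is related to the literature on projection coefficients of growing dimension, where the bias of least squares goes back to Mammen (1993). For independent data, Kuchibhotla, Rinaldo and Wasserman (2020) give simultaneous intervals for $d$ up to about $T^{1/2}$, and Chang, Kuchibhotla and Rinaldo (2023) reach about $T^{2/3}$ for one contrast. Closest to us, Chang and Kuchibhotla (2026) and Agrawalla, Balasubramanian and Ghosal (2025) obtain asymptotic normality in nearly linear dimension, by higher-order debiasing and by stochastic gradient descent respectively. Those two results concern a scalar functional of independent data. Theorem 1 gives exact simultaneous inference on all coordinates in nearly linear dimension, under serial dependence and heavy tails. We know of no earlier result of this kind. For $d>T$, Chen, Xu and Wu (2016) and Uematsu and Tanaka (2026) estimate or screen sparse portfolios, the latter after removing strong factors. Theorem 2 needs no factor removal, and in its second form it assumes no sparsity.

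Several ingredients are borrowed. Iterate averaging follows Polyak and Juditsky (1992), and running two chains on alternate blocks is due to Liu, Chen and Shang (2023). The preliminary trimming follows Dunagan and Vempala (2004). Inference from segment estimates follows Ibragimov and Müller (2010), and robust versions of the bootstrap for maxima appear in Resende (2024) and Liu and Lopes (2024). The step-down rule is that of Romano and Wolf (2005), with multiplier critical values as in Chernozhukov, Chetverikov and Kato (2013). Screening followed by testing is due to Wasserman and Roeder (2009). Our screening proof uses Maurey's sampling argument, as do Oliveira (2016) and Lecué and Mendelson (2017). The lower bounds adapt constructions of the type in Butucea et al. (2018) and Cai and Guo (2017).

Section 2 contains the procedures and theorems, and Section 3 concludes. The assumptions and all proofs are in the Appendix.

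*Notation.* The law of the returns and $d\ge2$ may depend on $T$. Put $L\equiv\log(dT)$ and $\mathcal M_d\equiv\{1,\dots,d\}$, and let $\iota_i$ be the $i$th unit vector. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_r$ for the $L^r$ norm, and $\|u\|_Q^2\equiv u^\top Qu$. The relation $x_T\succ y_T$, or $y_T\prec x_T$, means $x_T/y_T\to\infty$. The positive constants $C$ (large) and $\kappa$ (small) depend only on $p$ and the constants in the assumptions, and may change between lines. Inequalities hold for large $T$. A quantity is *negligible* if it is $O(T^{-k})$ for every $k$.

## 2 Main Theory

### 2.1 Identification Condition

Let the returns $R_t\in\mathbb R^d$ have mean $\mu$ and nonsingular variance $\Sigma$. For each asset, consider the linear projection
$$R_{i,t}=\alpha_i+\beta_i^\top R_{-i,t}+\varepsilon_{i,t},\qquad \sigma_i^2\equiv E\varepsilon_{i,t}^2,$$
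and put $\gamma_{i,1}\equiv\alpha_i$ and $\gamma_{i,2}\equiv 1_{d-1}^\top\beta_i-1$. By Lemma 1 of LWZ,
$$\mathrm{MSS}=\{i\in\mathcal M_d:(\gamma_{i,1},\gamma_{i,2})\ne(0,0)\}.$$
Let $s\equiv|\mathrm{MSS}|\ge1$.

Write $X_t\equiv(1,R_t^\top)^\top$, with coordinates $0,\dots,d$, and $Q\equiv EX_tX_t^\top$. Define
$$c_1\equiv-(1,0_d^\top)^\top,\qquad c_2\equiv-(0,1_d^\top)^\top,\qquad z_j\equiv Q^{-1}c_j,\qquad \nu_j\equiv\|z_j\|_Q .$$
The subscript $-i$ deletes coordinate $i$. The least squares influence function for $\gamma_{i,j}$ is
$$e_{i,j,t}\equiv-c_{j,-i}^\top Q_{-i}^{-1}X_{-i,t}\,\varepsilon_{i,t}.$$
Let $\omega_{i,j}^2$ be its long-run variance, and let $\bar\omega_{i,j}^2\equiv\sigma_i^2c_{j,-i}^\top Q_{-i}^{-1}c_{j,-i}$ be the homoskedastic counterpart. We measure signal strength by the population $t$-ratios
$$\lambda_{i,j}\equiv T^{1/2}|\gamma_{i,j}|/\omega_{i,j},\qquad \lambda_T\equiv\min_{i\in\mathrm{MSS}}\max_{j=1,2}\lambda_{i,j}.$$

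**Lemma 1.** *Let $z_{i,j}$ and $\psi_{i,j,t}$ be coordinate $i\in\mathcal M_d$ of $z_j$ and of $Q^{-1}(c_j-X_tX_t^\top z_j)$. Then*
$$\sigma_i^2z_{i,j}=\gamma_{i,j},\qquad \sigma_i^2\psi_{i,j,t}=e_{i,j,t}+\gamma_{i,j}(1-\varepsilon_{i,t}^2/\sigma_i^2),\qquad \sigma_i^2\nu_j^2=\bar\omega_{i,j}^2+\gamma_{i,j}^2 .$$

Two linear systems thus identify the MSS. For a redundant asset, they also give the same influence function as the regression of LWZ, up to scale.

### 2.2 Estimation and Inference of the Minimum Spanning Set

The building block processes a segment of $N$ consecutive dates using a set $A\subseteq\mathcal M_d$ of assets. Put $\bar A\equiv A\cup\{0\}$, $D\equiv|\bar A|$, and
$$\ell\equiv\lceil L^{9/4}\rceil,\quad b\equiv\Big\lfloor \frac{N}{2\ell L^{1/2}}\Big\rfloor,\quad m\equiv\Big\lfloor\frac N{2\ell}\Big\rfloor-3b,\quad n\equiv2m\ell,\quad \eta\equiv(DN)^{-1/2}.$$
Cut the segment into blocks of $\ell$ dates.

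**Algorithm 1: The Segment Recursion**

Step **1**. Call the first date of each of the first $2b$ blocks a pilot date. Let $\hat Q\equiv(2b)^{-1}\sum X_{\bar A,t}X_{\bar A,t}^\top$, summed over the retained pilot dates, all of which are retained initially. Delete every date with $X_{\bar A,t}^\top\hat Q^{-1}X_{\bar A,t}>DL^{1/4}$, recompute $\hat Q$, and repeat until nothing is deleted. Set $P\equiv\hat Q^{-1}$, or $P\equiv0$ if a singular matrix occurs.

Step **2**. Assign the next $2(b+m)$ blocks alternately to two chains. In a chain with blocks $\mathcal B_1,\dots,\mathcal B_{b+m}$, and for $j=1,2$, start from $w_0=0$ and compute
$$w_l=w_{l-1}+\eta P\sum_{t\in\mathcal B_l}\big(c_{j,\bar A}-X_{\bar A,t}X_{\bar A,t}^\top w_{l-1}\big).$$

Step **3**. With $\sum'$ running over both chains and over $l=b+1,\dots,b+m$, return
$$\hat z_j\equiv\frac1{2m}{\sum}'w_{l-1},\qquad \hat g_j\equiv c_j-\frac1n{\sum}'\sum_{t\in\mathcal B_l}X_tX_{\bar A,t}^\top w_{l-1}.$$

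The blocks in Step 3 cover $n$ consecutive dates, which we call the averaging dates. At least $2b\ell$ dates at the end of the segment are unused. The output $\hat g_j$ is needed only in Section 2.3.

Now choose an integer $K$ such that
$$L^5\prec K\le L^6,\qquad dKL^4\prec T.\tag{2.1}$$
This is possible exactly when $d(\log T)^9=o(T)$.

**Algorithm 2: The MSS Estimator**

Step **1**. Run Algorithm 1 with $A=\mathcal M_d$ on $K$ consecutive segments of length $N=\lfloor T/K\rfloor$. For $h=(i,j)\in\mathcal M_d\times\{1,2\}$, let $\hat z_{k,h}$ be the estimate of $z_h$ from segment $k$.

Step **2**. Let $q\equiv\lceil L\rceil$. For each $h$, clip $\hat z_{1,h},\dots,\hat z_{K,h}$ at their $(q+1)$th smallest and $(q+1)$th largest values. Denote the results by $\tilde z_{k,h}$, their mean by $\bar z_h$, and put $\hat s_h^2\equiv K^{-1}\sum_k(\tilde z_{k,h}-\bar z_h)^2$.

Step **3**. With independent standard normal multipliers $\zeta_k$, form
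$$t_h\equiv\frac{K^{1/2}\bar z_h}{\hat s_h},\qquad t_h^*\equiv\frac{K^{-1/2}\sum_k\zeta_k(\tilde z_{k,h}-\bar z_h)}{\hat s_h}.$$
Here $0/0\equiv0$ and $|x/0|\equiv\infty$ for $x\neq0$. Put $M_i\equiv\max_j|t_{i,j}|$. Let $cv(\mathcal S)$ be the conditional $(1-p)$-quantile of $\max_{i\in\mathcal S,j}|t^*_{i,j}|$ given the data.

Step **4**. From $\mathcal S_0=\varnothing$, iterate $\mathcal S_l\equiv\{i:M_i>cv(\mathcal M_d\setminus\mathcal S_{l-1})\}$ until the set stops growing or equals $\mathcal M_d$. The final set is $\widehat{\mathrm{MSS}}_p$.

**Theorem 1.** *Fix $p\in(0,1)$. Let Assumptions 1 and 2 in the Appendix hold, let $d(\log T)^9=o(T)$, and let $K$ satisfy (2.1).*

*(i) $\liminf_{T\to\infty}\mathrm P(\widehat{\mathrm{MSS}}_p\subseteq\mathrm{MSS})\ge1-p$.*

*(ii) Suppose that*
$$\lambda_T-\sqrt{2\log d}-\sqrt{2\log s}\to\infty.\tag{2.2}$$
*Then $\mathrm P(\mathrm{MSS}\subseteq\widehat{\mathrm{MSS}}_p)\to1$. If also $\mathrm{MSS}\ne\mathcal M_d$, then $\mathrm P(\widehat{\mathrm{MSS}}_p=\mathrm{MSS})\to1-p$.*

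For fixed $d$, condition (2.2) says that $\lambda_T\to\infty$. Under the assumptions of LWZ, this is their signal condition. For growing $d$, the MSS may have any size and $\Sigma$ may have any condition number. Pervasive factors and nearly replicable assets are both allowed.

### 2.3 More Assets than Observations

For larger $d$ we first screen the assets. Choose an integer $J$ with $\log T\prec J\le L^2$, and put
$$\bar s\equiv\lfloor T/L^{12}\rfloor,\qquad d_0\equiv8J\bar s,\qquad K_0\equiv2\lceil8L\rceil+1.$$
Divide the first half of the sample into $J$ rounds, each with $K_0$ segments of length $N=\lfloor T/(2JK_0)\rfloor$.

**Algorithm 3: The Screened Estimator**

Start from $A=\varnothing$, and perform Steps 1 and 2 in each round.

Step **1**. Run Algorithm 1 with the current $A$ on each segment of the round. Let $\tilde g_j$ be the coordinatewise median of the outputs $\hat g_j$, with the coordinates in $\bar A$ set to zero. Let $\tilde Q$ be the mean of $X_tX_t^\top$ over the averaging dates of the round's first segment. Put $f_i\equiv(1+\tilde Q_{ii})^{1/2}$ and $|u|_A\equiv\sum_{i\notin\bar A}f_i|u_i|$.

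Step **2**. For $j=1,2$ and each $k\in\{1,2,4,\dots\}$ with $k<2\bar s$, let $\hat u$ solve the convex program
$$\max_u\ \tilde g_j^\top u\quad\text{subject to}\quad u^\top\tilde Qu+|u|_A^2/k\le1.\tag{2.3}$$
Draw $k$ assets outside $A$ independently, with probabilities proportional to $f_i|\hat u_i|$. Draw none if $|\hat u|_A=0$. At the end of the round, add all drawn assets to $A$.

Step **3**. After the last round, $|A|\le d_0$. Add the missing assets with the lowest indices until $|A|=\min(d,d_0)$. Apply Algorithm 2 to these assets and the second half of the sample, with $K=\lceil(\log T)^{11/2}\rceil$. Call the result $\widetilde{\mathrm{MSS}}_p$.

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that either*

*(a) $s\le T/L^{12}$ and $\lambda_T^2\succ JL$, or*

*(b) $T\succ L^{12}$ and $\lambda_T\succ L^6$.*

*Then $\mathrm P(\mathrm{MSS}\subseteq\widetilde{\mathrm{MSS}}_p)\to1$. If also $\mathrm{MSS}\ne\mathcal M_d$, then $\mathrm P(\widetilde{\mathrm{MSS}}_p=\mathrm{MSS})\to1-p$.*

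Case (b) allows $\log d=o(T^{1/12})$ and assumes nothing about $s$. The reason is that only a limited number of assets can each have a strong signal, so the signal condition already bounds the size of the MSS.

### 2.4 Sharpness

Let $\mathcal G_T$ be the class of i.i.d. Gaussian laws that satisfy Assumptions 1–3 with a fixed, sufficiently large constant. Let $M_i^{LS}$ be the statistic of LWZ, namely the larger absolute least squares $t$-ratio for $\alpha_i=0$ and $1_{d-1}^\top\beta_i=1$, computed with homoskedastic standard errors.

**Theorem 3.** *(i) Let $(T\log T)^{1/2}\prec d\prec T/(\log T)^9$. There are i.i.d. laws satisfying Assumptions 1 and 2 and (2.2), with the eigenvalues of $\Sigma$ bounded above and away from zero, for which*
$$\mathrm P\Big(\max_{i\notin\mathrm{MSS}}M_i^{LS}>\min_{i\in\mathrm{MSS}}M_i^{LS}\Big)\to1.$$
*Hence, wpa1, no threshold applied to the $M_i^{LS}$ yields the MSS.*

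*(ii) Let $3\le s\le d/2$ and $sL^2=o(T)$. Let $x_T\ge0$ satisfy $x_T-\sqrt{2\log d}-\sqrt{2\log s}\to-\infty$. For any estimator $\hat{\mathcal S}$, the infimum of $\mathrm P(\hat{\mathcal S}=\mathrm{MSS})$ over laws in $\mathcal G_T$ with $|\mathrm{MSS}|=s$ and $\lambda_T\ge x_T$ tends to zero.*

*(iii) Let $1\le x_T\prec\min\{(d/T)^{1/2},T^{1/2}\}$. There are $\mathrm P_T\in\mathcal G_T$ with $s=3$ and $\lambda_T\ge x_T$ such that, for any estimator $\hat{\mathcal S}$,*
$$\liminf_T\inf_{\mathrm P\in\mathcal G_T}\mathrm P(\hat{\mathcal S}\subseteq\mathrm{MSS})\ge1-p\quad\Longrightarrow\quad\limsup_T\mathrm P_T(\mathrm{MSS}\subseteq\hat{\mathcal S})\le p.$$

Part (ii) shows that the boundary in (2.2) is sharp, including both constants. By part (iii), no estimator has both properties in Theorem 1 when $d\succ T\log d$ and $\log d=o(T)$. This is also why Theorem 2 has no counterpart of Theorem 1(i).

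## 3 Conclusion

Inference on the MSS with exact error control remains possible when the number of assets is within a logarithmic factor of the sample size, at the optimal signal strength. Beyond that range, the MSS can still be recovered when its members have sufficiently strong signals, but uniform error control is incompatible with the same power.

The results are asymptotic. The tuning parameters were chosen to keep the proofs short and would require very long samples, so we make no finite-sample claims. The range between $T/(\log T)^9$ and $T\log T$ in Theorem 1 remains open, as do the best logarithmic factors in Theorem 2.

# Appendix

## A.1 Proofs of the Main Results

All constants in the following assumptions are independent of $T$.

**Assumption 1.** *(i) $\{R_t\}$ is strictly stationary, with strong mixing coefficients $\mathfrak a(k)\le Ce^{-k/C}$. (ii) $\Sigma$ is nonsingular, and for some $r>4$ we have $\|x^\top(R_t-\mu)\|_r\le C(x^\top\Sigma x)^{1/2}$ for all $x$.*

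**Assumption 2.** *$\omega_{i,j}\ge\bar\omega_{i,j}/C$ for all $i$ and $j$.*

**Assumption 3.** *(i) $\max_iER_{i,t}^2\le C$, $\Sigma\succeq I/C$ and $\mu^\top\Sigma^{-1}\mu\le C$. (ii) Assumption 2 holds for every subvector of at least two assets that contains the MSS.*

For fixed $d$, Assumptions 1 and 2 follow from Assumptions 1 and 2(i) of LWZ. Assumption 2 prevents the long-run variances from degenerating. It holds, for every subvector, when returns are i.i.d. Gaussian. Theorem 1 does not use Assumption 3. Assumption 1(ii) implies $\|u^\top X_t\|_r\le C\|u\|_Q$ for all $u$. The facts (F1)–(F4) and Lemmas A1–A5 used below appear in Section A.2.

**Proof of Lemma 1.** The partitioned inverse formula gives $\iota_i^\top Q^{-1}X_t=\varepsilon_{i,t}/\sigma_i^2$. Row $i$ of $Q^{-1}$ is therefore $\sigma_i^{-2}$ times the coefficient vector of $\varepsilon_{i,t}$, and the first identity follows. Since $E[X_{-i,t}X_t^\top z_j]=c_{j,-i}$, we have the orthogonal decomposition
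$$X_t^\top z_j=c_{j,-i}^\top Q_{-i}^{-1}X_{-i,t}+z_{i,j}\varepsilon_{i,t}.$$
Substituting it into $\sigma_i^2\psi_{i,j,t}=\gamma_{i,j}-\varepsilon_{i,t}X_t^\top z_j$ gives the second identity. Taking second moments gives the third. *Q.E.D.*

The partitioned inverse also shows that the asset coordinates of $z_1$ and $z_2$ are $\Sigma^{-1}\mu$ and $-\Sigma^{-1}1_d$, and that $\nu_1^2=1+\mu^\top\Sigma^{-1}\mu$ and $\nu_2^2=1_d^\top\Sigma^{-1}1_d$.

By (F1), $\omega_h\le C\bar\omega_h$, and the long-run standard deviation of $\varepsilon_{i,t}^2/\sigma_i^2$ is at most a constant $C_0\geq1$. For $h=(i,j)$ define
$$\varsigma_h\equiv(\omega_h+C_0|\gamma_h|)/\sigma_i^2 .$$
By Lemma 1, the long-run standard deviation of $\psi_{h,t}$ is at most $\varsigma_h$, with equality if $\gamma_h=0$. Lemma 1 and Assumption 2 also give
$$\varsigma_h\asymp\nu_j/\sigma_i,\qquad \sigma_i|z_h|/\nu_j\asymp\min\{1,\lambda_hT^{-1/2}\}.\tag{A.1}$$

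**Proof of Theorem 1.** Put $\tilde\xi_{k,h}\equiv n^{1/2}(\tilde z_{k,h}-z_h)/\varsigma_h$, let $\bar\xi_h$ be its mean over $k$, and put $\hat v_h\equiv n^{1/2}\hat s_h/\varsigma_h$. Let $U_1,\dots,U_K$ be the i.i.d. vectors of Lemma A4. Write $\Gamma$ for their variance matrix and $V_h\equiv K^{-1/2}\sum_kU_{k,h}$.

*Step 1: Standard errors.* The $U_{k,h}$ are uniformly sub-Gaussian. Bernstein's inequality and $K\succ L^5$ give
$$\max_h|V_h|=O_p(L^{1/2}),\qquad\max_{h,h'}\Big|K^{-1}\sum_kU_{k,h}U_{k,h'}-\Gamma_{hh'}\Big|=O_p\big((L/K)^{1/2}\big)=o_p(L^{-2}).\tag{A.2}$$
Together with Lemma A4 and the triangle inequality, this yields
$$\max_h|\bar\xi_h|=o_p(L^{-2}),\qquad\max_h|\hat v_h-\Gamma_{hh}^{1/2}|=o_p(L^{-1}).\tag{A.3}$$

*Step 2: Redundant assets.* Suppose that $\mathrm{MSS}\ne\mathcal M_d$, and let $\mathcal H_0\equiv\mathrm{MSS}^c\times\{1,2\}$. For $h\in\mathcal H_0$ we have $z_h=0$ and $|\Gamma_{hh}-1|\le T^{-\kappa}$. Hence $t_h=K^{1/2}\bar\xi_h/\hat v_h=V_h+o_p(L^{-1/2})$ uniformly over $\mathcal H_0$.

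Let $F_T$ be the distribution function of $\max_{h\in\mathcal H_0}|Z_h|$, where $Z\sim N(0,\Gamma)$. It is continuous. Parts (a) and (c) of (F4) give
$$\sup_x\Big|\mathrm P\Big(\max_{\mathcal H_0}|t_h|\le x\Big)-F_T(x)\Big|\to0.$$

Conditionally on the data and the $U_k$, the difference $t_h^*-K^{-1/2}\sum_k\zeta_kU_{k,h}$ is centered Gaussian. Its standard deviation is at most
$$|\hat v_h-1|+|\bar\xi_h|+\Big\{K^{-1}\sum_k(\tilde\xi_{k,h}-U_{k,h})^2\Big\}^{1/2}=o_p(L^{-1}),$$
uniformly over $\mathcal H_0$. The conditional expectation of the largest absolute difference is thus $o_p(L^{-1/2})$. By (A.2) and parts (b) and (c) of (F4), the conditional distribution function of $\max_{\mathcal H_0}|t_h^*|$ is uniformly within $o_p(1)$ of $F_T$.

For each small $\epsilon>0$, the value $cv(\mathrm{MSS}^c)$ therefore lies wpa1 between the $(1-p-\epsilon)$- and $(1-p+\epsilon)$-quantiles of $F_T$. Consequently,
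$$\mathrm P(\mathcal E)\to1-p,\qquad\text{where }\mathcal E\equiv\Big\{\max_{i\notin\mathrm{MSS}}M_i\le cv(\mathrm{MSS}^c)\Big\}.\tag{A.4}$$

*Step 3: Part (i).* The function $cv$ is monotone in its argument, so the sets $\mathcal S_l$ increase. On $\mathcal E$, the inclusion $\mathcal S_{l-1}\subseteq\mathrm{MSS}$ implies $cv(\mathcal M_d\setminus\mathcal S_{l-1})\ge cv(\mathrm{MSS}^c)$, and hence $\mathcal S_l\subseteq\mathrm{MSS}$. Thus $\widehat{\mathrm{MSS}}_p\subseteq\mathrm{MSS}$ on $\mathcal E$. If $\mathrm{MSS}=\mathcal M_d$, there is nothing to prove.

*Step 4: Part (ii).* Each $t_h^*$ is conditionally standard normal or zero, so $cv(\mathcal M_d)\le\sqrt{2\log(2d/p)}$. By (A.3),
$$\max_h\hat v_h\,cv(\mathcal M_d)\le\sqrt{2\log d}+O_p(1).$$
For each $i\in\mathrm{MSS}$ choose $h=(i,j)$ with $\lambda_h\ge\lambda_T$, and call the set of these $s$ indices $\mathcal H_1$. Let $x=\sqrt{2\log s}+y$ with $y>0$ fixed. Since $Lx^3K^{-1/2}\to0$, Bernstein's inequality gives
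$$\mathrm P(|V_h|>x)\le2\exp\Big(-\frac{x^2}{2(1+T^{-\kappa})+\frac43LxK^{-1/2}}\Big)\le2e^{-x^2/2+o(1)}.$$
A union bound shows that $\max_{\mathcal H_1}|V_h|\le\sqrt{2\log s}+O_p(1)$. Since $Kn/T=1-O(L^{-1/2})$, each $h\in\mathcal H_1$ satisfies
$$\frac{(Kn)^{1/2}|z_h|}{\varsigma_h}=\frac{(Kn/T)^{1/2}\lambda_h}{1+C_0\lambda_hT^{-1/2}}\ge(1-CL^{-1/2})\min\{\lambda_T,L^{2/3}\}.$$
By (2.2), the right side minus $\sqrt{2\log d}+\sqrt{2\log s}$ tends to infinity, because the subtracted term is $O(L^{1/2})$. Now
$$t_h=\{(Kn)^{1/2}z_h/\varsigma_h+K^{1/2}\bar\xi_h\}/\hat v_h,$$
so $\min_{\mathcal H_1}|t_h|>cv(\mathcal M_d)$ wpa1. Hence $\mathrm{MSS}\subseteq\mathcal S_1\subseteq\widehat{\mathrm{MSS}}_p$ wpa1.

Finally, let $\mathrm{MSS}\neq\mathcal M_d$. If $\widehat{\mathrm{MSS}}_p=\mathrm{MSS}$, the stopping rule implies $\mathcal E$. Conversely, $\mathcal E$ and coverage imply equality by Step 3. The last claim follows from (A.4). *Q.E.D.*

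**Proof of Theorem 2.** For any $v=(v_0,v_R^\top)^\top$,
$$v^\top Q^{-1}v=v_0^2+(v_R-v_0\mu)^\top\Sigma^{-1}(v_R-v_0\mu).$$
Assumption 3(i) therefore gives $Q\succeq\kappa I$. It follows that $\sigma_i\asymp1$, both in the full universe and in every subvector.

Let $z_j^A$ equal $Q_{\bar A\bar A}^{-1}c_{j,\bar A}$ on $\bar A$ and zero elsewhere. This vector minimizes $\|z_j-u\|_Q$ over $u$ supported on $\bar A$. Define
$$G_j(A)\equiv\|z_j-z_j^A\|_Q^2,\qquad\Phi(A)\equiv\sum_{j=1,2}G_j(A)/\nu_j^2\le2 .$$
These functions decrease as $A$ grows, and vanish when $A\supseteq\mathrm{MSS}$. Since $G_j(A)\ge\kappa\sum_{i\notin\bar A}z_{i,j}^2$, (A.1) gives
$$\Phi(A)\ge\kappa\,|\mathrm{MSS}\setminus A|\min\{1,\lambda_T^2/T\}.\tag{A.5}$$
Taking $A=\varnothing$ shows that $s\le C\max\{1,T/\lambda_T^2\}$. Thus (b) implies (a), which we now assume. Then
$$T\ge L^{12},\qquad d_0\le8T/L^{10},\qquad n\asymp N\asymp T/(JL)\ge T/L^3,$$
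so Lemmas A3 and A5 apply in every round.

*Step 1: Three events.* Consider one round with a nonrandom starting set $A\not\supseteq\mathrm{MSS}$ of size at most $d_0-8\bar s$. Choose $j$ with $G_j(A)/\nu_j^2\ge\Phi(A)/2$, and write
$$G\equiv G_j(A),\qquad u^\circ\equiv z_j-z_j^A,\qquad g\equiv Qu^\circ=c_j-Qz_j^A .$$
The vector $g$ vanishes on $\bar A$, and $g^\top u^\circ=G$. Choose the dyadic $k$ with $k/2<|\mathrm{MSS}\setminus A|\le k$. For a suitable constant $C_1$, the following events hold together with probability at least $1/2$:

- (E1) $\max_i|\tilde g_{i,j}-g_i|\le\tau\equiv C\nu_jn^{-1/2}$.
- (E2) $u^\top\tilde Qu\ge\kappa\|u\|_Q^2$ for all $u$ with at most $d_0+1$ nonzero entries.
- (E3) $u^\circ/(C_1G)^{1/2}$ is feasible in (2.3).

For (E1), fix $i$. By Lemma A3(b), each segment violates the bound with probability at most $1/4$. By Lemma A1(a), the joint law of the $K_0$ violation indicators is within $2K_0\mathfrak a(2b\ell)$ of the product law. Hoeffding's inequality shows that the median violates the bound with probability at most $e^{-K_0/8}+2K_0\mathfrak a(2b\ell)=o(1/d)$. So (E1) holds wpa1.

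Event (E2) holds wpa1 by Lemma A5. For (E3), note that $E\,u^{\circ\top}\tilde Qu^\circ=G$ and, by the Cauchy–Schwarz inequality,
$$E|u^\circ|_A^2\le k\sum_{i\notin\bar A}(1+Q_{ii})z_{i,j}^2\le CkG .$$
Markov's inequality gives (E3) with probability at least $3/4$.

*Step 2: Progress in one round.* Work on these events. Every feasible $u$ satisfies $|(\tilde g_j-g)^\top u|\le\tau k^{1/2}$. By (A.5),
$$\tau^2k\le CG\,JL/\min\{T,\lambda_T^2\}=o(G).$$
Optimality of $\hat u$ therefore gives
$$g^\top\hat u\ge(G/C_1)^{1/2}-2\tau k^{1/2}\ge\tfrac12(G/C_1)^{1/2}.$$
In particular $|\hat u|_A>0$. If $i_1,\dots,i_k$ are the drawn assets, put
$$\tilde u\equiv\hat u_{\bar A}+\frac{|\hat u|_A}{k}\sum_{l\le k}\frac{\operatorname{sign}(\hat u_{i_l})}{f_{i_l}}\,\iota_{i_l},$$
where $\hat u_{\bar A}$ is padded with zeros. Let $E^*$ denote expectation over the draws. Then $E^*\tilde u=\hat u$. Since $\tilde Q_{ii}\le f_i^2$,
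$$E^*\tilde u^\top\tilde Q\tilde u\le\hat u^\top\tilde Q\hat u+|\hat u|_A^2/k\le1.$$
By (E2), $E^*\|\tilde u\|_Q^2\le C$. Let $A^+$ be the updated set. The vector $z_j^A+y\tilde u$ is supported on $A^+\cup\{0\}$, so
$$E^*G_j(A^+)\le G-2y\,g^\top\hat u+Cy^2\le(1-\kappa)G$$
when $y$ is a small constant multiple of $G^{1/2}$. Since $\Phi$ never increases, we conclude that $E\Phi(A^+)\le(1-\kappa)\Phi(A)$. This also holds trivially when $A\supseteq\mathrm{MSS}$.

*Step 3: Iteration.* The set $A_l$ obtained after $l$ rounds takes at most $(d+1)^{d_0}$ values. The dates that determine it are separated from later rounds by $2b\ell\ge\kappa T/L^{7/2}\succ d_0L$ dates. By Lemma A1(a), treating $A_l$ as independent of the later data changes probabilities by a negligible amount. Hence $E\Phi(A_J)$ is at most $2(1-\kappa)^J$ plus a negligible term. By (A.5) and $J\succ\log T$,
$$\mathrm P(\mathrm{MSS}\not\subseteq A_J)\le CT\,E\Phi(A_J)\to0.$$

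*Step 4: Testing.* Take any $A\supseteq\mathrm{MSS}$ with $|A|=\min(d,d_0)$. In this smaller universe the vectors $z_j$, the norms $\nu_j$ and the MSS are unchanged. By (A.1), its signal strength is at least $\kappa\min\{\lambda_T,T^{1/2}\}\succ(\log T)^{1/2}$. Conditions (2.1) and (2.2) thus hold for $A$ and the second half of the sample. If $\mathrm{MSS}\neq\mathcal M_d$, then $\mathrm{MSS}\ne A$, because $d_0>s$.

Theorem 1 applies along every sequence of such sets, and hence uniformly over them. By Lemma A1(a), the screened set may be treated as independent of the second half. Averaging over its values completes the proof. *Q.E.D.*

**Proof of Theorem 3.** *Part (i).* Choose $\vartheta$ with $(\log T)^{1/2}\prec T^{1/2}\vartheta\prec dT^{-1/2}$. Let $F,W,Z_4,\dots,Z_d$ be standard normal and let $Y$ be a random sign, all independent. Set
$$R_1=F+Y,\qquad R_2=F+\vartheta+W,\qquad R_3=F,\qquad R_i=(1+Y)Z_i/\sqrt2\quad(i\ge4).$$
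The matrix $\Sigma$ consists of a fixed nonsingular $3\times3$ block and an identity block, and Assumption 1 holds. We have $\Sigma^{-1}\mu=\vartheta(\iota_2-\iota_3)$ and $\Sigma^{-1}1_d=\sum_{i\ge3}\iota_i$. Hence $\mathrm{MSS}=\{2,\dots,d\}$.

To check Assumption 2, note that $\varepsilon_i$ equals $Y$, $W$, $(F-Y-W)/3$ and $R_i$ for $i=1$, $2$, $3$ and $i\ge4$ respectively. In each case $E[\varepsilon_i^2\mid Y=1]\ge\sigma_i^2$. The factor multiplying $\varepsilon_i$ in $e_{i,1}$ is within $O(\vartheta)$ of $1$ in $L^4$. The factor in $e_{i,2}$ is within $O(1)$ of $\sum_{k\ge4,k\ne i}R_k$ in $L^4$. Conditioning on $Y$ gives $\omega_{i,j}\ge(1-o(1))\bar\omega_{i,j}$. By (A.1),
$$\lambda_T\ge\kappa\min\{T^{1/2}\vartheta,(T/d)^{1/2}\}\succ(\log T)^{1/2},$$
so (2.2) holds.

The regression for asset 2 is a classical Gaussian regression with intercept $\vartheta$, slopes summing to one, and unit error variance. Since $d=o(T)$, it follows that $M_2^{LS}=O_p(T^{1/2}\vartheta)=o_p(dT^{-1/2})$.

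For asset 1, use bold letters for $T$-vectors, and let $\mathbf M$ be the projection orthogonal to $\mathbf R_2,\dots,\mathbf R_d$. The residual variance is at most $\|\mathbf Y\|^2/T=1$, so
$$M_1^{LS}\ge|\mathbf 1^\top\mathbf M\mathbf Y|/T^{1/2}.$$
Write $\mathbf M=I-\Pi_1-\Pi_2$. Here $\Pi_1$ projects on $\mathbf R_4,\dots,\mathbf R_d$, and $\Pi_2$ projects on $(I-\Pi_1)\mathbf F$ and $(I-\Pi_1)(\mathbf W+\vartheta\mathbf 1)$.

Let $T_1$ be the number of dates with $Y_t=1$. Given $\mathbf Y$, and provided $T_1>d$, the range of $\Pi_1$ is a uniformly random $(d-3)$-dimensional subspace of the coordinates of those dates. Hence $\mathbf 1^\top\Pi_1\mathbf Y$ is $T_1$ times a $\mathrm{Beta}\big(\frac{d-3}2,\frac{T_1-d+3}2\big)$ variable, and equals $d(1+o_p(1))$.

The two vectors defining $\Pi_2$ have Gram matrix $T(I_2+o_p(1))$. Their inner products with $\mathbf 1$ and $\mathbf Y$ are $O_p(T^{1/2}+T\vartheta)$. Thus $\mathbf 1^\top\Pi_2\mathbf Y=O_p(1+T\vartheta^2)=o_p(d)$. Also $\mathbf 1^\top\mathbf Y=O_p(T^{1/2})=o_p(d)$. Therefore $M_1^{LS}\ge(1-o_p(1))dT^{-1/2}$, which exceeds $M_2^{LS}$ wpa1.

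*A family for parts (ii) and (iii).* Let $F,W\sim N(0,1)$ and $Y\sim N(\pi,V)$ in $\mathbb R^{d-1}$ be independent. Require $1^\top\pi=0$, $V1=1$, $\|\pi\|\le1$ and $I/2\preceq V\preceq2I$. Set $R_d=F$ and $R_i=F+W+Y_i$ for $i<d$. Then
$$x^\top\Sigma x=(1^\top x)^2+(1^\top x_{-d})^2+x_{-d}^\top Vx_{-d}\ge\|x\|^2/2 .$$
Direct multiplication gives $\Sigma^{-1}1_d=\iota_d$ and $\Sigma^{-1}\mu=((V^{-1}\pi)^\top,0)^\top$. So the law belongs to $\mathcal G_T$, and
$$\mathrm{MSS}=\{d\}\cup\operatorname{supp}(V^{-1}\pi).$$
Here $\omega_{i,j}=\bar\omega_{i,j}\le\sigma_i\nu_j$. When $V=I$, we have $\sigma_i\ge1$ for $i<d$ and $\sigma_d^2\ge1/2$, so
$$\lambda_T\ge T^{1/2}\min\Big\{2^{-1/2},\ \min_{i:\pi_i\ne0}\frac{|\pi_i|}{(1+\|\pi\|^2)^{1/2}}\Big\}.\tag{A.6}$$

*Part (ii).* Take $V=I$, $\vartheta=(x_T+1)T^{-1/2}$, $s_-=\lfloor(s-1)/2\rfloor$ and $s_+=s-1-s_-$. Set $\pi_i=-\vartheta s_+/s_-$ on $s_-$ fixed coordinates. Set $\pi_i=\vartheta$ on a uniformly random subset of $s_+$ of the other coordinates, and $\pi_i=0$ elsewhere. Since $\|\pi\|^2=O(sL/T)=o(1/L)$, (A.6) gives $\lambda_T\ge x_T$.

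Reveal $(F,W,Y)$ to the estimator. The posterior mode of the random subset consists of the $s_+$ candidates with the largest sample means of $Y_i$. This rule maximizes the average probability of exact recovery. It succeeds only if $x_T+1$ exceeds the sum of a maximum of $s_+$ and a maximum of $d-s$ independent standard normal variables. That sum is $\sqrt{2\log s}+\sqrt{2\log d}+O_p(1)$, so the success probability tends to zero.

*Part (iii).* Put $\vartheta^2=3x_TT^{-1/2}$, $\vartheta_0=\vartheta^2/(1+\vartheta^2)$ and $v=(\iota_1-\iota_2)/\sqrt2$. Let $\mathrm P_T$ have $V=I$ and $\pi=\vartheta_0v$. Its MSS is $\{1,2,d\}$, and $\lambda_T\ge x_T$ by (A.6).

Let $k=\lfloor(d-3)/2\rfloor$. For independent random signs $\epsilon_l$, put
$$\xi=(2k)^{-1/2}\sum_{l\le k}\epsilon_l(\iota_{2l+1}-\iota_{2l+2}).$$
Obtain $\mathrm P_\xi$ from $\mathrm P_T$ by replacing $Y_t$ with $Y_t+\vartheta(1+y_t)\xi$, where $y_t\equiv v^\top Y_t-\vartheta_0$. Under $\mathrm P_\xi$,
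$$\pi=\vartheta_0v+\vartheta\xi,\qquad V=I+\vartheta(v\xi^\top+\xi v^\top)+\vartheta^2\xi\xi^\top,\qquad V^{-1}\pi=\frac{\vartheta\xi}{1+\vartheta^2}.$$
So $\mathrm P_\xi\in\mathcal G_T$, and asset 1 is redundant under it.

The $y_t$ have the same law in all these models. Condition on them, and put $\Upsilon\equiv\sum_t(1+y_t)^2=O_p(T)$. Let $\xi'$ be an independent copy of $\xi$. The conditional likelihood ratio of the mixture of the $\mathrm P_\xi$ relative to $\mathrm P_T$ has second moment
$$E_{\xi,\xi'}\exp(\vartheta^2\Upsilon\,\xi^\top\xi')=\cosh^k(\vartheta^2\Upsilon/k)\le\exp\{\vartheta^4\Upsilon^2/(2k)\}=1+o_p(1),$$
because $\vartheta^4T^2/d=9x_T^2T/d\to0$. The mixture and $\mathrm P_T$ therefore merge in total variation. Hence
$$\mathrm P_T(\mathrm{MSS}\subseteq\hat{\mathcal S})\le\mathrm P_T(1\in\hat{\mathcal S})\le\max_\xi\mathrm P_\xi(\hat{\mathcal S}\not\subseteq\mathrm{MSS})+o(1)\le p+o(1).$$
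*Q.E.D.*

## A.2 Auxiliary Lemmas

We use four published results.

**(F1)** (Davydov, 1968.) Let $U$ and $V$ be determined by dates at least $k$ apart, and let $1/r_1+1/r_2<1$. Then
$$|\mathrm{Cov}(U,V)|\le C\,\mathfrak a(k)^{1-1/r_1-1/r_2}\|U\|_{r_1}\|V\|_{r_2}.$$
Under Assumption 1(i), it follows that if $y_t$ is a fixed function of $R_t$ and $r'>2$, then $n^{-1}\mathrm{Var}(\sum_{t\le n}y_t)\le C\|y_t\|_{r'}^2$. This quantity differs from the long-run variance by at most $C\|y_t\|_{r'}^2/n$.

**(F2)** (Merlevède, Peligrad and Rio, 2009, Theorem 2.) Let $y_t$ be centered, stationary and geometrically strongly mixing, with $|y_t|\le M$ and $v^2=\sum_{k\in\mathbb Z}|\mathrm{Cov}(y_0,y_k)|$. For $n\ge2$,
$$\mathrm P\Big(\Big|\sum_{t\le n}y_t\Big|\ge x\Big)\le2\exp\Big(-\frac{\kappa x^2}{nv^2+M^2+xM\log^2n}\Big).$$

**(F3)** (Tropp, 2012.) Let $W_t$ be independent, centered, symmetric $D\times D$ matrices with $\|W_t\|\le M$ and $\|\sum_tEW_t^2\|\le v^2$. Then $\mathrm P(\|\sum_tW_t\|\ge x)\le2D\exp\{-x^2/(2v^2+2Mx/3)\}$.

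**(F4)** (Chernozhukov et al., 2022, Theorem 3.1 and Propositions 3.1 and 3.2.) Let $U_1,\dots,U_K\in\mathbb R^H$, $H\ge2$, be i.i.d. and centered, with variance $\Gamma$. Suppose that $\Gamma_{hh}\ge1/2$ and $Ee^{|U_{k,h}|/C}\le2$ for all $h$.

- (a) On rectangles, the law of $K^{-1/2}\sum_kU_k$ is within $C\{\log^5(HK)/K\}^{1/4}$ of $N(0,\Gamma)$.
- (b) On rectangles, $N(0,\Gamma')$ is within $C\max_{h,h'}|\Gamma'_{hh'}-\Gamma_{hh'}|^{1/2}\log H$ of $N(0,\Gamma)$.
- (c) If $Z\sim N(0,\Gamma)$, then $\mathrm P(x<\max_h|Z_h|\le x+\epsilon)\le C\epsilon(\log H)^{1/2}$.

The first lemma uses the discretization idea of Bradley (1983).

**Lemma A1.** *Let Assumption 1(i) hold.*

*(a) Suppose two random elements are determined by dates on opposite sides of a gap of length $\Delta$, and possibly by independent randomization. If one of them takes at most $N_0$ values, their joint law is within $N_0\mathfrak a(\Delta)$ of the product law in total variation.*

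*(b) Let $W_1,\dots,W_K\in\mathbb R^H$ be identically distributed, with $EW_{k,h}^2\le C$ and $H,K\le T$. Suppose they are determined by successive time intervals separated by gaps $\Delta\succ H\log T$. On an extended probability space there are i.i.d. copies $W_k^*$ with $\max_{k,h}|W_{k,h}-W^*_{k,h}|\le1/T$ wpa1.*

**Proof.** For (a), split an event according to the value of the finite element, and apply the definition of $\mathfrak a$ to each piece.

For (b), partition $[-T^2,T^2)^H$ into cubes of side $1/T$, and add the complement as one more cell. Label each $W_k$ by its cell. By (a) and induction, the law of the $K$ labels is within $K\{(2T^3)^H+1\}\mathfrak a(\Delta)=o(1)$ of the product law. Couple the labels with i.i.d. labels so that they agree wpa1. Then draw each $W_k^*$ independently from the law of $W_1$ conditional on the cell given by the new label. The probability that any $W_k$ lies in the outer cell is at most $CKH/T^4\to0$. *Q.E.D.*

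**Lemma A2.** *Let Assumption 1 hold, with $L^6\le N\le T$ and $N\succ DL^4$. With probability at least $1-CT^{-5}$, Step 1 of Algorithm 1 ends with $Q_{\bar A\bar A}/2\preceq\hat Q\preceq3Q_{\bar A\bar A}$.*

**Proof.** The step is equivariant under invertible linear maps. We may therefore drop the subscript $\bar A$ and assume $Q=I$. The number of pilot dates is $n_0\equiv2b\asymp N/L^{11/4}\succ DL^{5/4}$. With probability at least $1-T^{-6}$, all of them have $\|X_t\|^2\le T^8$.

For dyadic $\theta\in[1,2T^8]$, let $S_\theta$ be the mean of $X_tX_t^\top1\{\|X_t\|^2\le\theta\}$ over the pilot dates. By the Cauchy–Schwarz and Markov inequalities,
$$(1-C(D/\theta)^{1/2})I\preceq ES_\theta\preceq I.$$

Let $k=2\lceil L\rceil$, and expand $E\operatorname{tr}(S_\theta-ES_\theta)^k$ into expectations of products of $k$ scalar factors. Each factor is bounded by $2\theta$, and distinct pilot dates are at least $\ell$ apart. Factorizing date by date shows that this moment differs from its value under independence by at most
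$$Ck(2D\theta)^k\mathfrak a(\ell)\le e^{CL^2}\mathfrak a(\ell)\le T^{-k}.$$
Under independence, integrating (F3) with $M=\theta$ and $v^2=n_0\theta$ bounds the $k$th root of the moment by $C\{(\theta L/n_0)^{1/2}+\theta L/n_0\}$. By Markov's inequality and a union bound, with probability at least $1-T^{-6}$,
$$\|S_\theta-ES_\theta\|\le C\{(\theta L/n_0)^{1/2}+\theta L/n_0\}\qquad\text{for all these }\theta.$$

On this event, $S_{\theta_0}\succeq I/2$ for some dyadic $\theta_0\asymp D$. As long as all dates with $\|X_t\|^2\le\theta_0$ are retained, we have $\hat Q\succeq I/2$. Each such date then has $X_t^\top\hat Q^{-1}X_t\le2\theta_0<DL^{1/4}$. By induction none of them is ever deleted, which gives the lower bound.

At termination, let $\Lambda=\|\hat Q\|$. Every retained date has $\|X_t\|^2\le\min\{\Lambda DL^{1/4},T^8\}$. Hence $\hat Q\preceq S_\theta$ for an admissible $\theta\le2\Lambda DL^{1/4}$. It follows that $\Lambda\le2+C\theta L/n_0\le2+o(1)\Lambda$, so $\Lambda\le3$. *Q.E.D.*

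**Lemma A3.** *Assume the conditions of Lemma A2, and put $\delta^2\equiv(D/N)^{1/2}$.*

*(a) Let $A=\mathcal M_d$. There are variables $\varrho_h$, determined by the used dates of the segment, such that with probability at least $1-CT^{-5}$,*
$$\hat z_h-z_h=\frac1n\sum_{t}\psi_{h,t}+\varrho_h\qquad\text{for all }h=(i,j),$$
*where the sum runs over the averaging dates. Moreover, $\|\varrho_h\|_2\le C\delta n^{-1/2}\nu_j/\sigma_i$ and $|E\varrho_h|\le T^{-2}\nu_j/\sigma_i$.*

*(b) For general $A$, let $g_j\equiv c_j-Q_{\cdot\bar A}Q_{\bar A\bar A}^{-1}c_{j,\bar A}$. For every $i\notin\bar A$,*
$$\mathrm P\big(|\hat g_{i,j}-g_{i,j}|>C\nu_j(Q_{ii}/n)^{1/2}\big)\le1/4.$$

**Proof.** Fix $j$, and work with the coordinates in $\bar A$. By equivariance and linearity, assume that $Q=I$ and that $z\equiv Q^{-1}c_j$ has $\|z\|=1$. The scale removed in this way is at most $\nu_j$, and the case $z=0$ is trivial.

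*Step 1: A modified chain.* Replace $P$ by $I$ whenever its eigenvalues are not in $[1/3,2]$. Put
$$B\equiv I-\eta\ell P,\qquad\Xi_l\equiv\sum_{t\in\mathcal B_l}(I-X_tX_t^\top).$$
Since $\eta\ell\to0$, we have $0\preceq B\preceq(1-\eta\ell/3)I$. Define a modified chain by $w_0=0$, $u_l\equiv w_l-z$ and
$$u_l=Bu_{l-1}+\eta P\Xi_l\bar w_{l-1},\qquad\bar w_l\equiv w_l1\{\|w_l\|\le T^5\}.\tag{A.7}$$
It agrees with the actual chain if $P$ was not replaced and no iterate exceeds $T^5$ in norm.

*Step 2: Approximate orthogonality.* Let $v_k$ and $y_k$ be random vectors bounded by a fixed power of $T$. Suppose they are determined by the pilot dates and by the blocks of the chain that precede $\mathcal B_k$. We claim that, up to negligible terms,
$$E\sum_kv_k^\top\Xi_ky_k=0,\qquad E\Big(\sum_kv_k^\top\Xi_ky_k\Big)^2\le C\ell\sum_kE\|v_k\|^2\|y_k\|^2.\tag{A.8}$$

Expand both expressions in coordinates, which gives polynomially many terms. In the mean and in each off-diagonal term of the square, the latest factor is a centered entry of some $\Xi_k$. The remaining factor is determined at least $\ell$ dates earlier. Both have $L^{r/2}$ norms bounded by a power of $T$. Since $r>4$ and $\ell\succ\log T$, (F1) makes these terms negligible.

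In a diagonal term, a bounded past factor multiplies a product of two entries of $\Xi_k$, which lies in $L^{r/4}$. By (F1), we may treat $(v_k,y_k)$ as independent of $\Xi_k$ at a negligible cost. For nonrandom $v$ and $y$, (F1) and Assumption 1(ii) give $E(v^\top\Xi_ky)^2\le C\ell\|v\|^2\|y\|^2$. This proves (A.8).

*Step 3: The iterates.* By (A.7),
$$u_l+B^lz=\eta\sum_{k\le l}B^{l-k}P\Xi_k\bar w_{k-1}.$$
Let $a$ be determined by the pilot dates, with $\|a\|\le3$. By (A.8) and a geometric sum, up to negligible terms,
$$E\,a^\top(u_l+B^lz)=0,\qquad E\{a^\top(u_l+B^lz)\}^2\le C\eta\max_{k<l}E\|w_k\|^2.\tag{A.9}$$
Sum over an orthonormal basis, and use $\|z-B^lz\|\le1$ and $\eta D=\delta^2\to0$. This gives
$$E\|w_l\|^2\le2+C\delta^2\max_{k<l}E\|w_k\|^2+o(1).$$
By induction, $E\|w_l\|^2\le3$. Markov's inequality and Lemma A2 now show that the modified and actual chains agree with probability at least $1-CT^{-5}$.

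Since $\eta\ell b\asymp(N/(DL))^{1/2}\succ L^{3/2}$, the norm $\|B^b\|$ is negligible. For $l\ge b$, (A.9) therefore shows that $Ea^\top u_l$ is negligible and that
$$E(a^\top u_l)^2\le C\eta,\qquad E\|u_l\|^2\le C\delta^2.$$

*Step 4: Averaging.* Multiply (A.7) by $(\eta P)^{-1}$ and sum over $l=b+1,\dots,b+m$ to obtain
$$\ell\sum_lu_{l-1}=\sum_l\Xi_lz+\sum_l\Xi_l(\bar w_{l-1}-z)+\eta^{-1}P^{-1}(u_b-u_{b+m}).$$
Note that $\|\bar w_l-z\|\le\|u_l\|$. In any fixed unit direction, the last two terms have negligible means by (A.8) and Step 3. Their second moments are at most $C\ell m\delta^2$ and $C/\eta=CN\delta^2$ respectively.

Add the two chains, divide by $n\asymp N$, and define $\varrho$ from these two terms. The first term gives the average of the influence functions. Returning to the original coordinates and using $(Q^{-1})_{ii}=\sigma_i^{-2}$ proves (a).

For (b), put $x_t\equiv R_{i,t}/Q_{ii}^{1/2}$ and $v\equiv EX_tx_t$ in the normalized coordinates, so that $\|v\|\le1$. When the chains agree,
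$$\frac{\hat g_{i,j}-g_{i,j}}{Q_{ii}^{1/2}}=-v^\top(\hat z_j-z)+\frac1n{\sum}'\sum_{t\in\mathcal B_l}(v-x_tX_t)^\top\bar w_{l-1}.$$
For the modified chains, the first term has second moment at most $C/n$ by Step 4 and (F1). So does the second term, by (A.8) with asset $i$ appended to $X_t$. Chebyshev's inequality completes the proof. *Q.E.D.*

**Lemma A4.** *Assume the conditions of Theorem 1(i). On an extended probability space there are i.i.d. centered vectors $U_1,\dots,U_K\in\mathbb R^{2d}$ with uniformly sub-Gaussian coordinates and $|U_{k,h}|\le2L$. They satisfy $EU_{k,h}^2\le1+T^{-\kappa}$ for all $h$, and $|EU_{k,h}^2-1|\le T^{-\kappa}$ if $\gamma_h=0$. Moreover, $\tilde\xi_{k,h}\equiv n^{1/2}(\tilde z_{k,h}-z_h)/\varsigma_h$ satisfies*
$$\max_h\Big|K^{-1/2}\sum_k(\tilde\xi_{k,h}-U_{k,h})\Big|=o_p(L^{-1/2}),\qquad\max_hK^{-1}\sum_k(\tilde\xi_{k,h}-U_{k,h})^2=o_p(L^{-2}).$$

**Proof.** By (2.1), Lemma A3 applies and $\delta=o(1/L)$.

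*Step 1: Decomposition.* Fix $k$ and $h$, and let $y_t=\psi_{h,t}/\varsigma_h$. By (A.1), $\|y_t\|_{r/2}\le C$. Let $S$ be $n^{-1/2}$ times the sum of $y_t$ over the averaging dates of segment $k$. Define $S'$ in the same way from the centered versions of $y_t1\{|y_t|\le n^{1/4}\}$. By (F1) with some $r'\in(2,r/2)$, we have $\|S-S'\|_2\le T^{-\kappa}$. By (F2),
$$\mathrm P(|S'|>x)\le2\exp(-\kappa\min\{x^2,xn^{1/5}\}).$$
Let $U_{k,h}$ be the centered version of $S'1\{|S'|\le L\}$. It is sub-Gaussian, is bounded by $2L$, and satisfies $\|S-U_{k,h}\|_2\le T^{-\kappa}$. The variance claims follow from (F1) and the definition of $\varsigma_h$.

Put $\rho_{k,h}\equiv S-U_{k,h}+n^{1/2}\varrho_{k,h}/\varsigma_h$. By Lemma A3(a), wpa1,
$$n^{1/2}(\hat z_{k,h}-z_h)/\varsigma_h=U_{k,h}+\rho_{k,h}\qquad\text{for all }k,h.$$
Moreover, $|E\rho_{k,h}|\le1/T$ and $\|\rho_{k,h}\|_2\le\epsilon/L$ for some sequence $\epsilon\to0$. By enlarging $\epsilon$, we may assume that $\epsilon\ge4L^5/K$.

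The vectors $(U_k,\rho_k)\in\mathbb R^{4d}$ are identically distributed, and are separated by $2b\ell\asymp N/L^{1/2}\succ dL$ dates. By Lemma A1(b), we may replace them by i.i.d. copies, at a cost of $1/T$ per entry. Winsorization commutes with increasing affine maps and is 1-Lipschitz in the maximum norm. Hence $\tilde\xi_{k,h}$ is, wpa1, within $2/T$ of the winsorized version of $U_{k,h}+\rho_{k,h}$ computed from the copies. This error does not affect either claim, and we ignore it below.

*Step 2: Winsorization.* Let $\tau\equiv(\epsilon K/L^3)^{1/2}\ge2L$ and $\rho^\circ_{k,h}\equiv\rho_{k,h}1\{|\rho_{k,h}|\le\tau\}$. By Chebyshev's inequality, $K\,\mathrm P(|\rho_{k,h}|>\tau)\le\epsilon L$. The probability that $|\rho_{k,h}|>\tau$ for at least $q$ values of $k$ is therefore at most $(e\epsilon)^q$, which is negligible.

Thus, wpa1 and for every $h$, fewer than $q$ of the values $U_{k,h}+\rho_{k,h}$ lie outside $[-2\tau,2\tau]$. All winsorized values then lie inside this interval. They equal $U_{k,h}+\rho_{k,h}^\circ$ except for at most $3q$ indices, where the difference is at most $4\tau$. Replacing $\tilde\xi_{k,h}-U_{k,h}$ by $\rho^\circ_{k,h}$ changes the first expression in the lemma by $O(q\tau K^{-1/2})=O(\epsilon^{1/2}L^{-1/2})$. It changes the second by $O(q\tau^2/K)=O(\epsilon L^{-2})$.

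Finally,
$$K^{1/2}|E\rho^\circ_{k,h}|\le K^{1/2}\{T^{-1}+\epsilon^2/(L^2\tau)\}=o(L^{-1/2}).$$
Bernstein's inequality and a union bound over $h$ give
$$\max_h\Big|K^{-1/2}\sum_k(\rho_{k,h}^\circ-E\rho_{k,h}^\circ)\Big|=O_p(\epsilon L^{-1/2}+\tau LK^{-1/2})=o_p(L^{-1/2}),$$
$$\max_hK^{-1}\sum_k(\rho_{k,h}^\circ)^2=O_p(\epsilon^2L^{-2}+\tau^2L/K)=o_p(L^{-2}).$$
*Q.E.D.*

**Lemma A5.** *Let Assumption 1 hold, with $T\ge L^{12}$ and $d_0\le8T/L^{10}$. Let $\tilde Q$ be the mean of $X_tX_t^\top$ over $n$ consecutive dates, where $\kappa T/L^3\le n\le T$. Then, wpa1, $u^\top\tilde Qu\ge\kappa\|u\|_Q^2$ for all $u$ with at most $d_0+1$ nonzero entries.*

**Proof.** Fix a support $\mathcal I$ of size at most $d_0+1$, and a vector $u$ supported on it with $\|u\|_Q=1$. By the Paley–Zygmund and Markov inequalities, the event
$$|u^\top X_t|\ge1/2,\qquad X_{\mathcal I,t}^\top Q_{\mathcal I\mathcal I}^{-1}X_{\mathcal I,t}\le T^2$$
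has probability at least $\kappa$. By (F2), it occurs on at least $\kappa n/2$ dates, except with probability $2\exp(-\kappa T/L^5)$.

On those dates, $|v^\top X_t|\ge1/4$ for every $v$ supported on $\mathcal I$ with $\|v-u\|_Q\le1/(4T)$. The $\|\cdot\|_Q$-unit spheres of all such supports can be covered at this radius by at most
$$\{12T(d+2)\}^{d_0+1}=\exp\{O(T/L^9)\}$$
points. A union bound over these points completes the proof. *Q.E.D.*
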